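\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hB}{\widehat{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Diag}{Diag}

\title{Variance Reduction Methods for Principal Component\\ Regression in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study high-accuracy principal component projection and regression for a data matrix with $N$ non-zero entries. We solve both problems in time $\Ot(N+k^\omega+k\sqrt{N+k^2}/\gamma)$, which is at most $\Ot(N+k^\omega+k^2/\gamma^2)$. Here $k$ is the effective dimension at the eigenvalue threshold, $\gamma$ is the relative precision of that threshold, and $\omega$ is the exponent of matrix multiplication. Earlier bounds either multiply $N$ by $1/\gamma$ or by $k$, or grow polynomially with the number of features and the condition number. Our algorithm has three steps: (a) a sketch of constant precision isolates the ill-conditioned part of the matrix, (b) a Schur complement turns each shifted linear system into a strongly monotone problem in dimension $\Ot(k)$, and (c) this problem is solved by variance reduction, with stochastic steps that only read small blocks of the data. The same approach computes the top principal component in time $\Ot(N+N^{3/4}\sqrt{\rho/\gamma})$, where $\rho$ is the stable rank, which removes the dimension from the bound for stochastic shift-and-invert.
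\end{abstract}

\section{Introduction}

Data matrices in machine learning often have few significant directions, and estimators exploit this by discarding the others. Ridge regression does so gradually, while principal component regression applies a sharp threshold. Given $A\in\rb^{n\times d}$ and $\lambda>0$, let $P_\lambda$ be the orthogonal projector onto the eigenvectors of $M=A^\top A$ with eigenvalue at least $\lambda$. We want to compute
\begin{equation}\label{eq:pb}
P_\lambda v \qquad\text{and}\qquad P_\lambda A^{+}b ,
\end{equation}
the \emph{principal component projection} (PCP) of $v\in\rb^d$ and the \emph{principal component regression} (PCR) estimator for $b\in\rb^n$.

Neither task requires computing the principal components~\cite{fmms}. If the threshold only has to be respected up to a factor $1\pm\gamma$, about $1/\gamma$ ridge regressions suffice~\cite{al17}, but each of them reads all $N$ non-zero entries of $A$. Jin and Sidford~\cite{js} removed the factor $1/\gamma$ from the leading term. Their second term, however, is polynomial in $d$ and in the condition number $\|M\|/\lambda$. For ridge regression, sketching removes the effect of conditioning, with matrix factorizations whose size is governed by the effective dimension $k=\operatorname{tr}M(M+\lambda I)^{-1}$~\cite{dmy}. This raises the question of whether the problems in Eq.~(\ref{eq:pb}) can be solved to high accuracy in time nearly linear in $N$, plus a term that depends only on $k$ and $\gamma$.

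We answer this question positively, through the following results:
\begin{itemize}
\item[--] In Sections~\ref{sec:split} and~\ref{sec:svrg}, we reduce linear systems in $M$, with a complex shift close to the spectrum, to strongly monotone problems in dimension $\Ot(k)$. The unbounded part of the operator is an explicit small matrix. The other part has an unbiased estimate with constant variance that costs $\Ot(k^2)$, whatever $n$ and $d$ are.
\item[--] In Section~\ref{sec:pcr}, we deduce the running time $\Ot(N+k^\omega+k\sqrt{N+k^2}/\gamma)$ for PCP and PCR. We also give a simpler method, without the term $k^\omega$, which improves the second term of~\cite{js} by the square root of the condition number.
\item[--] In Section~\ref{sec:top}, we show that for the top principal component, the dimension $d$ in the running time of~\cite{garber} can be replaced by the stable rank.
\end{itemize}

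\section{Principal Component Problems}\label{sec:setup}

We denote by $\lambda_1\geqslant\dots\geqslant\lambda_d$ the eigenvalues of $M$, and by $\|\cdot\|$ the Euclidean and operator norms. We work under three assumptions:
\begin{itemize}
\item[(A)] The matrix $A$ is given by its $N$ non-zero entries and has no zero row or column. After sorting, any entry can be read in time $O(\log N)$.
\item[(B)] We are given $\lambda\in(0,\lambda_1]$, a threshold precision $\gamma\in(0,1)$, an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. No eigengap is assumed.
\item[(C)] Arithmetic operations and square roots are exact and have unit cost. Two $r\times r$ matrices can be multiplied in time $O(r^\omega)$, where $2<\omega\leqslant3$.
\end{itemize}
Running times involve the quantities
\[
k=\sum_{j=1}^d\frac{\lambda_j}{\lambda_j+\lambda},\qquad K=\frac{\|A\|_F^2}{\lambda},\qquad \kappa=\frac{\lambda_1}{\lambda},\qquad \rho=\frac{\|A\|_F^2}{\lambda_1},
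\]
which satisfy
\begin{equation}\label{eq:params}
1/2\leqslant k\leqslant\min\{n,d,K\},\qquad 1\leqslant\rho\leqslant\min\{n,d\},\qquad K=\rho\kappa .
\end{equation}
The notation $\Ot$ hides polylogarithmic factors in $N$, $\kappa$ and the inverses of the precision, accuracy and failure parameters.

We call \emph{filter} a function $h:\rb_+\to[0,1]$ such that
\[
h(t)\geqslant1-\varepsilon\ \text{ for } t\geqslant(1+\gamma)\lambda,\qquad h(t)\leqslant\varepsilon t/\lambda\ \text{ for } t\leqslant(1-\gamma)\lambda .
\]
A vector $x$ solves PCP, respectively PCR, if for some filter $h$,
\begin{equation}\label{eq:def}
\|x-h(M)v\|\leqslant\varepsilon\|v\|,\qquad\text{respectively}\qquad \|(M+\lambda I)^{1/2}(x-h(M)A^+b)\|\leqslant\varepsilon\|b\| .
\end{equation}
Up to a rescaling of $\varepsilon$, these conditions imply the gap-free guarantees of~\cite{al17,js}. If no eigenvalue lies between $(1-\gamma)\lambda$ and $(1+\gamma)\lambda$, then $h(M)$ may be replaced by $P_\lambda$ in Eq.~(\ref{eq:def}), with $3\varepsilon$ instead of $\varepsilon$.

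\subsection{Uses in machine learning}

\textbf{Spectral regularization.} With a fixed design, the risk of PCR is within a constant factor of the risk of ridge regression with the same $\lambda$, and it may be much smaller~\cite{dhillon}. The quantity $k$ is the number of degrees of freedom of that ridge estimator. It is small compared to $n$ in the usual statistical regimes, even when $\kappa$ is large.

\medskip\noindent\textbf{Preprocessing.} The vector $P_\lambda v$ is a denoised version of $v$, while $v-P_\lambda v$ is used to remove dominant confounding directions.

\subsection{Existing batch algorithms}

\textbf{Polynomial filters.} Frostig et al.~\cite{fmms} approximate $P_\lambda$ by a polynomial in $(M+\lambda I)^{-1}$, and reduce PCR to PCP. Allen-Zhu and Li~\cite{al17} give a stable method of this kind with $\Ot(1/\gamma)$ ridge regressions. Its cost is at least $N/\gamma$ for any ridge solver that reads the data.

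\medskip\noindent\textbf{Block methods.} The leading eigenvectors can be computed by subspace iteration or block Krylov methods~\cite{mm}. Blocks of size proportional to $k$ need few iterations, but each iteration costs $Nk$ (or less for dense matrices, with fast rectangular multiplication).

\subsection{Existing stochastic algorithms}

\textbf{Variance reduction.} Methods based on SVRG~\cite{svrg} combine a few exact products with many steps that use a single row. Garber et al.~\cite{garber} apply them to systems shifted above the spectrum, to compute the top eigenvector. Jin and Sidford~\cite{js} use rational filters, whose shifts lead to non-symmetric systems, and solve these with a variant of the method of Balamurugan and Bach~\cite{bb} for monotone operators. In both works, each step updates a vector of length $d$. This cost can be lowered when the rows are sparse or numerically sparse~\cite{gs}, which gives bounds that are incomparable with ours.

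\medskip\noindent\textbf{Sketching and sampling.} Sketching methods for PCR~\cite{ma}, and quantum-inspired methods for singular value thresholding~\cite{bt}, have running times that are polynomial in $1/\varepsilon$. We are interested in a polylogarithmic dependence.

\subsection{Running-time complexities}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Problem & Algorithm & Complexity\\
\hline
PCP, PCR & Polynomial filter, accelerated SVRG~\cite{al17} & $N/\gamma+\sqrt{NdK}/\gamma$\\
 & Rational filter, asymmetric SVRG~\cite{js} & $N+\sqrt{NdK\kappa}/\gamma$\\
 & Theorem~\ref{th:pcr} & $N+k^\omega+k\sqrt{N+k^2}/\gamma$\\
 & Theorem~\ref{th:rows} (for $dK\leqslant N$) & $N+\sqrt{NdK}/\gamma$\\
\hline
Top eigenvector & Lanczos~\cite{kw} & $N/\sqrt\gamma$\\
 & Shift-and-invert, accelerated SVRG~\cite{garber} & $N+N^{3/4}(d\rho)^{1/4}/\sqrt\gamma$\\
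 & Theorem~\ref{th:top} & $N+N^{3/4}\rho^{1/2}/\sqrt\gamma$\\
\hline
\end{tabular}
\caption{Running times, up to polylogarithmic factors.}\label{tab}
\end{table}

Table~\ref{tab} compares the bounds, and Eq.~(\ref{eq:params}) leads to the following observations:
\begin{itemize}
\item[--] When $k^2\leqslant N$, Theorem~\ref{th:pcr} replaces the product $dK\kappa$ of~\cite{js} by $k^2\leqslant dK$, at the price of an additive term $k^\omega$.
\item[--] Consider the power law $\lambda_j=j^{-2}$, and a threshold that keeps exactly $p$ components. Then $k$ and $1/\gamma$ are of order $p$, while $K$ and $\kappa$ are of order $p^2$. The bound of~\cite{js} is nearly linear for $p\leqslant(N/d)^{1/6}$. Ours is nearly linear for $p\leqslant N^{1/4}$, even with $\omega=3$.
\item[--] For the top eigenvector, the second term improves by the factor $(d/\rho)^{1/4}\geqslant1$, and no term is added.
\end{itemize}

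\section{Splitting: A Low-Rank Part and a Small Residual}\label{sec:split}

Until Section~\ref{sec:top}, we rescale $A$ so that $\lambda=1$. We consider the symmetric matrix
\[
H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
\]
For non-real $z$, the lower-right block of $(zI-H)^{-1}$ is $z(z^2I-M)^{-1}$. It is thus enough to solve shifted systems in $H$.

We first separate the large singular values from the others. We use the two-sided sketch of Clarkson and Woodruff~\cite{cw}, analyzed through a ridge-type spectral bound as in~\cite{cmm}. The next proposition, proved in Appendix~\ref{app:split}, collects what we need.

\begin{proposition}\label{prop:split}
Assume (A)-(B)-(C). With probability $1-\delta$, in time $\Ot(N+k^\omega)$ and without knowing $k$, we can compute a representation of
\begin{equation}\label{eq:split}
H=Y\Sigma Y^\top+R,
\end{equation}
where $Y\in\rb^{(n+d)\times r}$, $r=\Ot(k)$, and $\Sigma$ is an explicit real symmetric matrix, such that:
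\begin{itemize}
\item[(i)] $\|R\|\leqslant1/2$ and $\|Y^\top Y-I\|\leqslant1/2$;
\item[(ii)] we know numbers $\ell_j\geqslant\|Re_j\|^2+\|Y^\top e_j\|^2$ whose sum $F$ is $\Ot(k)$;
\item[(iii)] multiplying a vector by $Y$, $Y^\top$ or $R$ costs $\Ot(N+k^2)$, and multiplying a vector by a submatrix of one of them with $\Ot(k)$ rows and columns costs $\Ot(k^2)$.
\end{itemize}
\end{proposition}

The splitting does not depend on $\gamma$. In particular, $Y\Sigma Y^\top$ is much too coarse to locate the threshold. For a sketch to do so by itself, the usual guarantees ask for $k/\gamma^2$ rows and as many columns, that is, $k^2/\gamma^4$ entries.

\section{SVRG on the Schur Complement}\label{sec:svrg}

We now solve $(zI-H)x=b$, where $|z|=1$ and $\beta=\im z>0$. The matrix $G=(zI-R)^{-1}$ is well-conditioned, however small $\beta$ is. With the new unknown $w=\Sigma Y^\top x\in\cb^r$, the system becomes
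\[
x=G(b+Yw),\qquad w=\Sigma Y^\top G(b+Yw).
\]
We replace $G$ by the truncated series $G_m=\sum_{j<m}z^{-j-1}R^j$, with $m$ logarithmic. The equation for $w$ then reads
\begin{equation}\label{eq:reduced}
w=-i\Sigma(Bw+c),\qquad\text{with}\quad B=iY^\top G_mY,\quad c=iY^\top G_mb .
\end{equation}

\noindent\textbf{Monotonicity.} Eq.~(\ref{eq:reduced}) asks for a zero of the sum of two operators on $\cb^r$, with inner product $\re u^*w$. The first is $-i\Sigma^{-1}$, which is skew-adjoint, and set-valued when $\Sigma$ is singular. We only use its resolvent $J=\Sigma(\Sigma-i\sigma I)^{-1}$, whose norm is at most one for every $\Sigma$. This is why $\kappa$ disappears from the bounds. The second is $w\mapsto Bw+c$, which is bounded and strongly monotone with a constant of order $\beta$.

\medskip\noindent\textbf{Sampling.} Forming the $r\times r$ matrix $B$ would take $r$ products with the data. Instead, we draw $s=\lceil4F\rceil$ independent indices $j_1,\dots,j_s$ with probabilities $p_j=\ell_j/F$, and set
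\begin{equation}\label{eq:pi}
\Pi=\frac1s\sum_{l=1}^s\frac{e_{j_l}e_{j_l}^\top}{p_{j_l}} .
\end{equation}
With independent copies $\Pi_0,\dots,\Pi_{m-1}$, our estimate of $Bw$ is
\begin{equation}\label{eq:est}
\hB w=i\sum_{j<m}z^{-j-1}Y^\top\Pi_jv_j,\qquad v_0=Yw,\quad v_{j+1}=R\,\Pi_jv_j .
\end{equation}
Only the coordinates of $v_j$ selected by $\Pi_j$ are needed, so no vector of length $n$ or $d$ is formed. Iterating on sampled blocks is also the principle behind~\cite{bt}. Here the chains are short and only involve the small residual, so a constant relative variance per link is enough.

\medskip
The matrices $\hB$ need not be monotone. This is allowed in the accelerated SVRG method of~\cite{bb}, which we apply to Eq.~(\ref{eq:reduced}) in Algorithm~\ref{alg}. There, $T(\hB)=\Ot(k^2)$ and $T(B)=\Ot(N+k^2)$ are upper bounds on the costs of the two products, with $r^2\leqslant T(\hB)\leqslant T(B)$. The proof of the following theorem is in Appendix~\ref{app:shift}.

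\begin{theorem}\label{th:shift}
Assume (A)-(B)-(C), and let a splitting satisfying (i)-(iii) be given. Let $|z|=1$, $\beta=\im z>0$ and $b\in\cb^{n+d}$. For suitable $m$, $u$ and $\nu$, Algorithm~\ref{alg} runs in time $\Ot(N+k^\omega+k\sqrt{N+k^2}/\beta)$, and its output satisfies
\[
\E\|x-(zI-H)^{-1}b\|^2\leqslant\varepsilon^2\|b\|^2 .
\]
\end{theorem}

\begin{algorithm}[t]
\caption{Variance reduction for the shifted system $(zI-H)x=b$}\label{alg}
\begin{algorithmic}
\REQUIRE Splitting of $H$, shift $z$, vector $b$, truncation order $m$, numbers of epochs $u$ and stages $\nu$
\STATE Set $\mu=\beta/5$, $L=8$, $\tau=\max\{\mu,L(T(\hB)/T(B))^{1/2}\}$ and $\sigma=\tau/(8L^2)$
\STATE Compute $J=\Sigma(\Sigma-i\sigma I)^{-1}$ and $c=iY^\top G_mb$, and set $w=0$
\FOR{each of $\nu$ stages}
\STATE Set $\bar w=w$
\FOR{each of $u$ epochs}
\STATE Set $\tilde w=w$ and compute $B\tilde w$
\FOR{each of $\lceil16L^2/\tau^2\rceil$ steps}
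\STATE Draw a new $\hB$ as in Eq.~(\ref{eq:est})
\STATE $w\leftarrow J\big[w-\sigma\big(B\tilde w+c+\hB(w-\tilde w)+\tau(w-\bar w)\big)\big]$
\ENDFOR
\ENDFOR
\ENDFOR
\ENSURE $x=G_m(b+Yw)$
\end{algorithmic}
\end{algorithm}

\section{Projection and Regression}\label{sec:pcr}

As in~\cite{js}, we use a rational filter, which only needs polylogarithmically many shifted systems. The matrix $Q=(M-I)(M+I)^{-1}$ has its spectrum in $[-1,1]$, with the threshold at zero. The function
\begin{equation}\label{eq:f}
f(t)=\frac14\sum_{a\in\mathcal A}\frac{at}{t^2+a^2},\qquad \mathcal A=\big\{2^{-l}:\ l=0,\dots,\lceil\log_2(3/\gamma)\rceil\big\},
\end{equation}
turns a gap of order $\gamma$ around zero into a constant gap. A polynomial of logarithmic degree in $f(Q)$ then separates the two sides. All the shifts involved have $\beta\geqslant\gamma/9$. This gives our main result (see Appendix~\ref{app:pcr}).

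\begin{theorem}\label{th:pcr}
Assume (A)-(B)-(C). With probability $1-\delta$, PCP and PCR can be solved in time
\[
\Ot\big(N+k^\omega+k\sqrt{N+k^2}/\gamma\big),
\]
and in particular in time $\Ot(N+k^\omega+k^2/\gamma^2)$.
\end{theorem}

\noindent\textbf{Row sampling.} When $k$ is close to $d$ and the matrix is well-conditioned, the term $k^\omega$ may dominate. We can then skip the splitting and sample rows. The point is to choose the complex phase of the shifted system so that its Hermitian part is a multiple of $M+I$. The variance of row sampling is controlled by the same quadratic form, which saves the factor $\sqrt\kappa$ of~\cite{js} (see Appendix~\ref{app:rows}).

\begin{theorem}\label{th:rows}
Assume (A)-(B)-(C) and $dK\leqslant N$. With probability $1-\delta$, PCP and PCR can be solved in time $\Ot(N+\sqrt{NdK}/\gamma)$.
\end{theorem}

When $dK>N$, the same bound is already achieved by~\cite{al17}.

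\section{Extension to the Top Eigenvector}\label{sec:top}

The shift-and-invert method solves systems in $zI-M$, for real $z$ slightly above $\lambda_1$. The reduction of Section~\ref{sec:svrg} then becomes simpler in two ways. First, a one-sided sketch $C$ with $\Ot(\rho)$ rows already gives a splitting $M=C^\top C+R$ with a small residual, so no factorization is needed. Second, the Schur complement is symmetric positive definite, so the outer loop can use momentum. We prove the following in Appendix~\ref{app:top}.

\begin{theorem}\label{th:top}
Assume (A) and (C), and let $\gamma,\varepsilon,\delta\in(0,1)$. With probability $1-\delta$, in time
\[
\Ot\big(N+N^{3/4}\sqrt{\rho/\gamma}\big),
\]
we can compute a unit vector $x$ whose projection onto the eigenvectors of $M$ with eigenvalue at most $(1-\gamma)\lambda_1$ has squared norm at most $\varepsilon$.
\end{theorem}

In particular, $x^\top Mx\geqslant(1-\gamma)(1-\varepsilon)\lambda_1$. If $\lambda_2\leqslant(1-\gamma)\lambda_1$, then $x$ approximates the top eigenvector to high accuracy. The bound is nearly linear when $\gamma\geqslant\rho/\sqrt N$, while that of~\cite{garber} requires $\gamma\geqslant\sqrt{d\rho/N}$.

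\section{Conclusion}

We showed that principal component projection and regression can be solved to high accuracy in time nearly linear in the input, plus terms that depend only on the effective dimension and the threshold precision. Our results are upper bounds in exact arithmetic. It remains to analyze the splitting in finite precision, and to determine whether the term $k\sqrt N/\gamma$ can be improved.

\appendix

\section{Variance Reduction for Monotone Linear Systems}\label{app:vr}

Part (a) of the following lemma specializes the analysis of~\cite{bb}. Part (b) is a linear instance of accelerated proximal-point methods~\cite{cat,fgks}, as used in~\cite{garber}. We prove both in the form that we need.

\begin{lemma}\label{lem:vr}
Let $B\in\cb^{r\times r}$, $c\in\cb^r$ and $\mu>0$. Let $\hB$ be a random matrix such that, for all $w$,
\[
\re w^*Bw\geqslant\mu\|w\|^2,\qquad \E\hB=B,\qquad \E\|\hB w\|^2\leqslant L^2\|w\|^2 .
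\]
Suppose that a product with $B$ costs $T(B)$, and that drawing $\hB$ and multiplying by it costs $T(\hB)$, with $r\leqslant T(\hB)\leqslant T(B)$. Each of the two equations below has a unique solution $w_*$, which satisfies
\begin{equation}\label{eq:stab}
\|w_*\|\leqslant\|c\|/\mu .
\end{equation}
Moreover, we can compute $w$ with $\E\|w-w_*\|^2\leqslant\varepsilon^2\|w_*\|^2$ in the following times, up to polylogarithmic factors in $L/\mu$ and $1/\varepsilon$:
\begin{itemize}
\item[(a)] $r^\omega+T(B)+(T(B)T(\hB))^{1/2}L/\mu$ for the equation $w=-i\Sigma(Bw+c)$, if $\Sigma$ is real symmetric and $T(\hB)\geqslant r^2$;
\item[(b)] $T(B)+T(B)^{3/4}T(\hB)^{1/4}(L/\mu)^{1/2}$ for the equation $Bw+c=0$, if $B$ is real symmetric.
\end{itemize}
\end{lemma}

\noindent\textbf{Existence and stability.} If $w=-i\Sigma y$, then $\re w^*y=\re(iy^*\Sigma y)=0$. In both cases, any solution thus satisfies
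\[
0=\re w^*(Bw+c)\geqslant\mu\|w\|^2-\|w\|\,\|c\|,
\]
which is Eq.~(\ref{eq:stab}). Taking $c=0$ shows that the square linear system is injective, hence invertible.

\medskip\noindent\textbf{One epoch.} We choose $\tau$ and $\sigma$ as in Algorithm~\ref{alg}, with the present values of $\mu$ and $L$. Jensen's inequality gives $\|B\|\leqslant L$, so $\mu\leqslant\tau\leqslant L$. Let $J=\Sigma(\Sigma-i\sigma I)^{-1}$ in case (a), which is computed once in time $O(r^\omega)$, and let $J=I$ in case (b). Then $\|J\|\leqslant1$. The identity $w=J(w-\sigma y)$ is equivalent to $w=-i\Sigma y$ in case (a), and to $y=0$ in case (b).

Given $\bar w$, let $w^+$ solve the equation in which $Bw+c$ is replaced by $Bw+c+\tau(w-\bar w)$. Let $w_0=\tilde w,w_1,\dots$ be the iterates of one epoch, and let $e_t=w_t-w^+$. Subtracting the fixed-point identity for $w^+$ from the update gives
\[
e_{t+1}=J\big[(I-\sigma(B+\tau I))e_t-\sigma(\hB-B)(e_t-e_0)\big].
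\]
The last term has zero conditional mean, and $\|B+\tau I\|\leqslant2L$. Hence, given the past,
\begin{align*}
\E\|e_{t+1}\|^2&\leqslant(1-2\sigma\tau+4\sigma^2L^2)\|e_t\|^2+2\sigma^2L^2(\|e_t\|^2+\|e_0\|^2)\\
&\leqslant(1-\sigma\tau)\|e_t\|^2+\tfrac14\sigma\tau\|e_0\|^2,\qquad\text{because }\sigma L^2=\tau/8 .
\end{align*}
After $t\geqslant2/(\sigma\tau)=16L^2/\tau^2$ steps, we get $\E\|e_t\|^2\leqslant(\exp(-2)+\frac14)\|e_0\|^2\leqslant\frac12\|e_0\|^2$. By the choice of $\tau$, the epoch costs $O(T(B))$. A stage of $u$ epochs started at $\bar w$ therefore costs $O(uT(B))$, and returns $w$ such that
\begin{equation}\label{eq:stage}
\E\big[\|w-w^+\|^2\,\big|\,\bar w\big]\leqslant2^{-u}\|\bar w-w^+\|^2 .
\end{equation}

\noindent\textbf{Outer loop for (a).} The difference $w^+-w_*$ solves the equation with matrix $B+\tau I$ and vector $-\tau(\bar w-w_*)$. By Eq.~(\ref{eq:stab}),
\[
\|w^+-w_*\|\leqslant\frac{\tau}{\tau+\mu}\|\bar w-w_*\|\leqslant\Big(1-\frac{\mu}{2\tau}\Big)\|\bar w-w_*\| .
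\]
In particular, $\|\bar w-w^+\|\leqslant2\|\bar w-w_*\|$. Take $u=\lceil2\log_2(8\tau/\mu)\rceil$. By Eq.~(\ref{eq:stage}) and Minkowski's inequality, each stage multiplies $(\E\|w-w_*\|^2)^{1/2}$ by at most $1-\mu/(4\tau)$. Starting from zero, $\nu=\lceil(4\tau/\mu)\log(1/\varepsilon)\rceil$ stages suffice. The running time follows from $\tau/\mu\leqslant1+(L/\mu)(T(\hB)/T(B))^{1/2}$.

\medskip\noindent\textbf{Outer loop for (b).} Here $w^+-w_*=\Gamma(\bar w-w_*)$, where $\Gamma=\tau(B+\tau I)^{-1}$ satisfies $0\preccurlyeq\Gamma\preccurlyeq\theta I$ with $\theta=1-\mu/(2\tau)$. Define $q\in(0,1)$ by $2q=\theta(1+q^2)$. Then $q\geqslant1/4$, and $(1-q)^2=(1+q^2)(1-\theta)\geqslant\mu/(2\tau)$.

Start from $\bar w_{-1}=\bar w_0=0$. For $j=0,\dots,\nu-1$, run a stage with $\bar w=\bar w_j$, call its output $w$, and set $\bar w_{j+1}=(1+q^2)w-q^2\bar w_{j-1}$. The errors $e_j=\bar w_j-w_*$ satisfy
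\[
e_{j+1}=2q(\Gamma/\theta)e_j-q^2e_{j-1}+\xi_j,\qquad \xi_j=(1+q^2)(w-w^+).
\]
Since $\bar w_j-w^+=(I-\Gamma)e_j$, Eq.~(\ref{eq:stage}) with $u=O(\log(2\nu))$ gives $\E\|\xi_j\|^2\leqslant(8\nu^2)^{-2}\,\E\|e_j\|^2$. Let $U_j$ be the Chebyshev polynomial of the second kind evaluated at $\Gamma/\theta$, so that $\|U_j\|\leqslant j+1$. Solving the recursion,
\[
e_j=q^jU_je_0-q^{j+1}U_{j-1}e_{-1}+\sum_{l=0}^{j-1}q^{j-1-l}U_{j-1-l}\,\xi_l .
\]
The numbers $y_j=q^{-j}(\E\|e_j\|^2)^{1/2}$ thus satisfy, for $j\leqslant\nu$,
\[
y_j\leqslant(2j+1)\|w_*\|+\frac1{2\nu^2}\sum_{l=0}^{j-1}(j-l)y_l\leqslant(2\nu+1)\|w_*\|+\frac12\max_{l\leqslant\nu}y_l .
\]
Hence $(\E\|e_\nu\|^2)^{1/2}\leqslant(4\nu+2)q^\nu\|w_*\|$. It suffices to take $\nu$ of order $\sqrt{\tau/\mu}\,\log(2\tau/(\mu\varepsilon))$, which gives the running time in (b).

\section{Proofs for Sketching and Sampling}

\subsection{Standard tools}

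We use the approximate matrix product theorem of~\cite{cnw} for the sparse embeddings of~\cite{nn}, in the following form.

\begin{fact}\label{fact:ose}
For any $q\geqslant1$ and $\delta\in(0,1/2)$, and any number of rows, there is a random matrix $S$ with $q\cdot\mathrm{polylog}(q/\delta)$ columns and $\mathrm{polylog}(q/\delta)$ non-zero entries per row, which can be drawn in nearly linear time, with the following property. For every fixed $X$ with $\|X\|\leqslant1$ and $\|X\|_F^2\leqslant q$, with probability $1-\delta$,
\[
\|X^\top SS^\top X-X^\top X\|\leqslant1/4 .
\]
\end{fact}

If the columns of $X$ are an orthonormal basis of a subspace, the conclusion says that $S^\top$ multiplies squared norms on this subspace by factors in $[3/4,5/4]$. We then say that $S$ \emph{embeds} the subspace.

We also use the classical variance bound for column sampling~\cite{dkm}. Let $\Pi$ be as in Eq.~(\ref{eq:pi}), with $p_j\geqslant\|Xe_j\|^2/F$ for all $j$. Columns with $p_j=0$ vanish, so for every fixed vector $v$,
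\begin{equation}\label{eq:var}
\E\,X\Pi v=Xv,\qquad \E\|X\Pi v-Xv\|^2\leqslant\frac1s\sum_{j:\,p_j>0}\frac{\|Xe_j\|^2|v_j|^2}{p_j}\leqslant\frac Fs\|v\|^2 .
\end{equation}
After computing prefix sums, each index is drawn in logarithmic time. In all the proofs below, there are only $\Ot(1)$ failure events, and we divide $\delta$ among them.

\subsection{Construction of the splitting (Proposition~\ref{prop:split})}\label{app:split}

We first suppose that a number $\bar k\geqslant\max\{k,1\}$ is known. We draw three independent matrices $S_1,S_2,S_3$ from Fact~\ref{fact:ose}, each with $\Ot(\bar k)$ columns.

\medskip\noindent\textbf{Column space.} The matrix $X=A^\top(AA^\top+\frac1{16}I)^{-1/2}$ has $\|X\|\leqslant1$ and $\|X\|_F^2\leqslant16\bar k$. Applying Fact~\ref{fact:ose} to it gives
\[
AS_1S_1^\top A^\top\succcurlyeq\tfrac34AA^\top-\tfrac1{64}I .
\]
Let $P$ be the orthogonal projector onto the range of $AS_1$, and let $\Delta=(I-P)A$. Multiplying on both sides by $I-P$ yields $\|\Delta\|^2\leqslant1/48$. The singular values of $\Delta$ are also bounded by those of $A$, so
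\[
\|\Delta\|_F^2\leqslant\sum_j\min\{\lambda_j,1\}\leqslant2\bar k .
\]

\noindent\textbf{Left factor.} We take $S_2$ large enough to embed the range of $AS_1$, and for Fact~\ref{fact:ose} to apply to $\sqrt{48}\,\Delta$. The latter gives $\|S_2^\top\Delta\|^2\leqslant\frac54\cdot\frac1{48}$. We compute $Z_1$ such that the columns of $W_1=S_2^\top AS_1Z_1$ are an orthonormal basis of the range of $S_2^\top AS_1$, and we set $U=AS_1Z_1$.

By the embedding property, the columns of $U$ are a basis of the range of $AS_1$, and $\frac45I\preccurlyeq U^\top U\preccurlyeq\frac43I$. Since $W_1^\top S_2^\top U=I$, the matrix $UW_1^\top S_2^\top$ acts as the identity on this range. Therefore
\[
R_0:=A-UW_1^\top S_2^\top A=\Delta-UW_1^\top S_2^\top\Delta .
\]
The two terms on the right have orthogonal column spaces, and the second has squared norm at most $\frac43\cdot\frac54\cdot\frac1{48}$. Hence
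\[
\|R_0\|^2\leqslant\tfrac1{48}\big(1+\tfrac53\big)\leqslant\tfrac1{16},\qquad \|R_0\|_F^2\leqslant2\bar k+\operatorname{rank}U .
\]

\noindent\textbf{Right factor.} We take $S_3$ to embed the range of $A^\top S_2$. We compute $Z_2$ such that the columns of $W_2=S_3^\top A^\top S_2Z_2$ are an orthonormal basis of the range of $S_3^\top A^\top S_2$, and we set $V=A^\top S_2Z_2$. As above, $\frac45I\preccurlyeq V^\top V\preccurlyeq\frac43I$ and $VW_2^\top S_3^\top A^\top S_2=A^\top S_2$. It follows that
\[
A=U\Sigma_0V^\top+R_0,\qquad \Sigma_0=W_1^\top(S_2^\top AS_3)W_2 .
\]
We define
\[
Y=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&\Sigma_0\\\Sigma_0^\top&0\end{pmatrix},\qquad R=H-Y\Sigma Y^\top .
\]
Then $\|R\|\leqslant1/4$, $\|Y^\top Y-I\|\leqslant1/3$, and $\|R\|_F^2+\|Y\|_F^2\leqslant4(\bar k+r)$.

\medskip\noindent\textbf{Costs.} The matrices $AS_1$, $A^\top S_2$, $S_2^\top AS_1$ and $S_2^\top AS_3$ are computed in time $\Ot(N+\bar k^2)$. Each of $Z_1,Z_2$ is obtained in time $\Ot(\bar k^\omega)$, by selecting a maximal independent set of columns~\cite{imh} and inverting the Cholesky factor of their Gram matrix. The same bound holds for $\Sigma_0$.

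We store $Y$ as the product of $\Diag(AS_1,A^\top S_2)$ and $\Diag(Z_1,Z_2)$. The first factor has $\Ot(N)$ non-zero entries and $\Ot(\bar k)$ columns, and the second is small and dense. For index sets $\mathcal I,\mathcal J$, we have $R_{\mathcal I\mathcal J}=H_{\mathcal I\mathcal J}-Y_{\mathcal I\cdot}\Sigma Y_{\mathcal J\cdot}^\top$. Applying these factors one after the other gives (iii), with $\bar k$ in place of $k$.

For (ii), we stack $R$ on top of $Y^\top$ and multiply on the left by a random sign matrix with $O(\log(N/\delta))$ rows. By the Johnson--Lindenstrauss lemma, the rescaled squared column norms $\ell_j$ lie between $\|Re_j\|^2+\|Y^\top e_j\|^2$ and twice this value. Thus $F\leqslant8(\bar k+r)$.

\medskip\noindent\textbf{Unknown effective dimension.} The construction, its cost and the guarantee on the $\ell_j$ relative to the column norms make sense for any $\bar k$. We try $\bar k=1,2,4,\dots$. For each trial, $\Ot(1)$ steps of the power method~\cite{kw} give estimates of $\|R\|$ and $\|Y^\top Y-I\|$ that lie between $2/3$ of the true value and the true value. We accept if both estimates are at most $1/3$ and $F\leqslant8(\bar k+r)$. Any accepted trial satisfies (i), and the first trial with $\bar k\geqslant k$ is accepted if it is reached. So we stop with $\bar k=O(k)$, which proves the proposition.

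\section{Proofs for the New Algorithms}

\subsection{Shifted systems (Theorem~\ref{th:shift})}\label{app:shift}

By (i), we have $\frac12I\preccurlyeq Y^\top Y\preccurlyeq2I$, $\|G_m\|\leqslant2$ and $\|G-G_m\|\leqslant2^{1-m}$. We check the assumptions of Lemma~\ref{lem:vr}(a) for Eq.~(\ref{eq:reduced}).

\medskip\noindent\textbf{Strong monotonicity.} The matrix $R$ is real symmetric, and each of its eigenvalues $t$ satisfies
\[
\re\frac{i}{z-t}=\frac{\beta}{|z-t|^2}\geqslant\frac{4\beta}9 .
\]
Hence $\re w^*(iY^\top GY)w\geqslant\frac29\beta\|w\|^2$. The truncation changes this by at most $2^{2-m}\|w\|^2$. We may therefore take $\mu=\beta/5$ as soon as $2^{2-m}\leqslant\beta/45$.

\medskip\noindent\textbf{Mean and variance.} By (ii), Eq.~(\ref{eq:var}) applies to both $X=R$ and $X=Y^\top$, with $F/s\leqslant1/4$. Since $\Pi_j$ is independent of $v_j$, induction gives $\E v_j=R^jYw$, and so $\E\hB=B$. Moreover,
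\[
\E\|v_{j+1}\|^2\leqslant\big(\tfrac14+\tfrac14\big)\E\|v_j\|^2,\qquad \E\|Y^\top\Pi_jv_j\|^2\leqslant\big(2+\tfrac14\big)\E\|v_j\|^2\leqslant\tfrac92\,2^{-j}\|w\|^2 .
\]
By Minkowski's inequality, $(\E\|\hB w\|^2)^{1/2}\leqslant\sqrt{9/2}\,(1-2^{-1/2})^{-1}\|w\|\leqslant8\|w\|$. So we may take $L=8$.

\medskip\noindent\textbf{Costs.} Let $\mathcal I_j$ be the set of indices drawn for $\Pi_j$. Computing $\hB w$ takes one product with $Y_{\mathcal I_0\cdot}$, and one with each $R_{\mathcal I_{j+1}\mathcal I_j}$ and each $Y_{\mathcal I_j\cdot}^\top$. By (iii), $T(\hB)=\Ot(mk^2)$ and $T(B)=\Ot(m(N+k^2))$.

\medskip\noindent\textbf{Error.} Let $x_*=(zI-H)^{-1}b$, so that $\|x_*\|\leqslant\|b\|/\beta$, and let $w_\circ=\Sigma Y^\top x_*$. We have $(zI-R)x_*=b+Yw_\circ$ and $G_m(zI-R)=I-(R/z)^m$. Thus
\begin{equation}\label{eq:trunc}
x_*=G_m(b+Yw_\circ)+(R/z)^mx_* .
\end{equation}
Multiplying by $\Sigma Y^\top$ shows that $w_\circ$ solves Eq.~(\ref{eq:reduced}) with $c$ replaced by $c+iY^\top(R/z)^mx_*$. Let $w_*$ be the solution of Eq.~(\ref{eq:reduced}). By linearity and Eq.~(\ref{eq:stab}),
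\[
\|w_\circ-w_*\|\leqslant\sqrt2\,2^{-m}\|x_*\|/\mu,\qquad \|w_*\|\leqslant2\sqrt2\,\|b\|/\mu .
\]
By Eq.~(\ref{eq:trunc}), the output $x=G_m(b+Yw)$ satisfies
\[
\|x-x_*\|\leqslant2\sqrt2\,\|w-w_*\|+2^{-m}(1+4/\mu)\|b\|/\beta .
\]
We take $m=O(\log(2/(\beta\varepsilon)))$ so that the last term is at most $\varepsilon\|b\|/2$. Applying Lemma~\ref{lem:vr}(a) with accuracy $\varepsilon\mu/16$ then gives the stated error and running time.

\subsection{Projection and regression (Theorem~\ref{th:pcr})}\label{app:pcr}

\textbf{The filter.} For $t\neq0$, each term of the sum in Eq.~(\ref{eq:f}) has the sign of $t$, and modulus at most $\min\{a/|t|,|t|/a\}$. Summing two geometric series gives $|f|\leqslant1$. If $\gamma/3\leqslant|t|\leqslant1$, then some $a\in\mathcal A$ has $a\leqslant|t|\leqslant2a$, and its term has modulus at least $2/5$. Thus $\operatorname{sign}(t)f(t)\geqslant1/10$ for these $t$.

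Let $q=\lceil\log_2(2/\varepsilon)\rceil$, and let $p$ be the smallest odd integer larger than $200\log(2q/\varepsilon)$. Define
\[
g(y)=\sum_{j>p/2}\binom pj\Big(\frac{1+y}2\Big)^j\Big(\frac{1-y}2\Big)^{p-j}.
\]
This polynomial maps $[-1,1]$ to $[0,1]$, and the absolute values of its coefficients sum to at most $2^p$. By Hoeffding's inequality, $g\leqslant\varepsilon/(2q)$ on $[-1,-\frac1{10}]$, and $g\geqslant1-\varepsilon/(2q)$ on $[\frac1{10},1]$. We set
\[
h(t)=g\Big(f\Big(\frac{t-1}{t+1}\Big)\Big)\big(1-(1+t)^{-q}\big).
\]
If $t\geqslant1+\gamma$, then $\frac{t-1}{t+1}\geqslant\gamma/3$ and $(1+t)^{-q}\leqslant\varepsilon/2$, so $h(t)\geqslant1-\varepsilon$. If $t\leqslant1-\gamma$, then $\frac{t-1}{t+1}\leqslant-\gamma/3$ and $1-(1+t)^{-q}\leqslant qt$, so $h(t)\leqslant\varepsilon t$. Hence $h$ is a filter.

As in~\cite{fmms}, a geometric series removes the pseudo-inverse:
\begin{equation}\label{eq:targets}
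h(M)v=g(f(Q))\big(I-(I+M)^{-q}\big)v,\qquad h(M)A^+b=g(f(Q))\sum_{l=1}^q(I+M)^{-l}A^\top b .
\end{equation}

\noindent\textbf{Reduction to shifted systems.} For real $y$, we have $f(Q)y=\frac14\sum_{a\in\mathcal A}a\re[(Q-iaI)^{-1}y]$. With $z=(1+ia)/\sqrt{1+a^2}$,
\[
(Q-iaI)^{-1}=\frac1{1-ia}\Big(I+(1+z^2)(M-z^2I)^{-1}\Big).
\]
Here $|z|=1$ and $\im z\geqslant a/\sqrt2\geqslant\gamma/9$. The matrix $(I+M)^{-1}$ corresponds to $z=i$. We compute the splitting once, and then use Theorem~\ref{th:shift} and Markov's inequality, keeping real parts. With high probability, we can thus multiply a real vector by $f(Q)$ or $(I+M)^{-1}$ with an error at most $\eta$ times its norm. The cost is the one in Theorem~\ref{th:pcr}, times $\mathrm{polylog}(1/\eta)$.

\medskip\noindent\textbf{Accumulation of errors.} Let $y=v$ for PCP, and $y=A^\top b$ for PCR. The vectors in Eq.~(\ref{eq:targets}) are linear combinations of the vectors $f(Q)^j(I+M)^{-l}y$ with $j\leqslant p$ and $l\leqslant q$. The absolute values of the coefficients sum to at most $q2^p$. Both matrices are contractions, so $\Ot(1)$ approximate products give a total error at most
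\[
q2^p\big((1+\eta)^{p+q}-1\big)\|y\| .
\]
This is at most $\varepsilon\|y\|/(2\kappa)$ for some $\eta$ with $\log(1/\eta)=O(\log(2\kappa/\varepsilon))$. Since $\|A^\top b\|\leqslant\sqrt\kappa\,\|b\|$ and $\|M+I\|\leqslant2\kappa$, both conditions in Eq.~(\ref{eq:def}) hold. The second running time in the theorem follows from $2k\sqrt{N+k^2}/\gamma\leqslant N+k^2+k^2/\gamma^2$.

\subsection{Row sampling (Theorem~\ref{th:rows})}\label{app:rows}

Let $\|x\|_+^2=x^*(M+I)x$ and $B_a=a(M+I)+i(M-I)$. Then
\[
\re x^*B_ax=a\|x\|_+^2,\qquad (Q-iaI)^{-1}=iB_a^{-1}(M+I).
\]
The norms $\|\cdot\|$ and $\|\cdot\|_+$ differ by a factor at most $\sqrt{2\kappa}$. By Appendix~\ref{app:pcr}, it is therefore enough to solve systems in $M+I$ and in $B_a$, for $a\in\mathcal A$, to high relative accuracy in $\|\cdot\|_+$.

\medskip\noindent\textbf{One epoch.} Let $\tau\in(0,1]$. We draw a row $j$ with probability $\|A_{j\cdot}\|^2/K$, and set $\widehat M=KA_{j\cdot}^\top A_{j\cdot}/\|A_{j\cdot}\|^2$. Then $\E\widehat M=M$ and $\E\|\widehat Mx\|^2=Kx^*Mx$. Since $K\geqslant1$, the unbiased estimate $\hB_\tau=(\tau+i)\widehat M+(\tau-i)I$ of $B_\tau$ satisfies $\E\|\hB_\tau x\|^2\leqslant4K\|x\|_+^2$.

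To solve $B_\tau x=y$, we iterate
\[
x_{t+1}=x_t-\sigma\big(\hB_\tau(x_t-x_0)+B_\tau x_0-y\big),\qquad\sigma=\tau/(32K).
\]
With $e_t=x_t-B_\tau^{-1}y$, the direction is $\hB_\tau e_t-(\hB_\tau-B_\tau)e_0$. Its conditional mean is $B_\tau e_t$, and its second moment is at most $8K(\|e_t\|_+^2+\|e_0\|_+^2)$. Hence
\[
\E\|e_{t+1}\|^2\leqslant\E\|e_t\|^2-\sigma\tau\,\E\|e_t\|_+^2+\tfrac14\sigma\tau\|e_0\|_+^2 .
\]
We sum over $t<\lceil4/(\sigma\tau)\rceil$ and use $\|e_0\|\leqslant\|e_0\|_+$. By convexity, the average $\bar e$ of these errors satisfies $\E\|\bar e\|_+^2\leqslant\frac12\|e_0\|_+^2$. The epoch returns the averaged iterate and costs $\Ot(N+dK/\tau^2)$.

The same argument applies to $M+I$, with the estimate $\widehat M+I$ and $\tau=1$. These systems thus cost $\Ot(N+dK)=\Ot(N)$.

\medskip\noindent\textbf{Outer loop.} To solve $B_ax_*=y$, take $\tau=\max\{a,\sqrt{dK/N}\}\leqslant1$, so that an epoch costs $\Ot(N)$. Given $\bar x$, the point $x^+=B_\tau^{-1}(y+(\tau-a)(M+I)\bar x)$ satisfies
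\[
x^+-x_*=(\tau-a)(\tau I+iQ)^{-1}(\bar x-x_*).
\]
Since $Q$ is symmetric and commutes with $M$, we get $\|x^+-x_*\|_+\leqslant(1-a/\tau)\|\bar x-x_*\|_+$. We approximate $x^+$ by $\lceil2\log_2(4\tau/a)\rceil$ epochs started at $\bar x$. As in Appendix~\ref{app:vr}, this multiplies the root mean square error by at most $1-a/(2\tau)$. The total time is $\Ot(N\tau/a)=\Ot(N+\sqrt{NdK}/a)$, and $a\geqslant\gamma/6$ concludes the proof.

\subsection{Top eigenvector (Theorem~\ref{th:top})}\label{app:top}

We use the shift-and-invert reduction of~\cite{garber}, in the gap-free form of~\cite[Theorem~3.1]{lazy}.

\begin{fact}\label{fact:si}
With probability $1-\delta$, a vector as in Theorem~\ref{th:top} can be computed with $\Ot(1)$ vector operations, products with $M$, and approximate solutions of systems $(zI-M)x=b$. All the shifts satisfy $z-\lambda_1\geqslant c_0\gamma z>0$, for an absolute constant $c_0\in(0,1)$. The required relative accuracy $\eta$ satisfies $\log(1/\eta)=\Ot(1)$.
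\end{fact}

Consider one such system, and rescale $A$ so that $z=1$. With $\beta=c_0\gamma$, we have $I-M\succcurlyeq\beta I$, $\|A\|\leqslant1$ and $\|A\|_F^2\leqslant\rho$.

\medskip\noindent\textbf{Reduced system.} We apply Fact~\ref{fact:ose} to $A$, with $q=\max\{1,\|A\|_F^2\}$. The matrix $C=S^\top A$ has $r=\Ot(\rho)$ rows and $\Ot(N)$ non-zero entries. The residual $R=M-C^\top C$ satisfies $\|R\|\leqslant1/4$, and so $\|C\|^2\leqslant5/4$. Since $I-R\succcurlyeq\beta I+C^\top C$,
\[
I-C(I-R)^{-1}C^\top\succcurlyeq I-C(\beta I+C^\top C)^{-1}C^\top\succcurlyeq\frac{\beta}{\beta+5/4}I\succcurlyeq\frac{4\beta}9I .
\]
Let $G_m=\sum_{j<m}R^j$, $B=I-CG_mC^\top$ and $c=-CG_mb$. The matrix $B$ is symmetric. If $4^{-m}\leqslant\beta/15$, then $B\succcurlyeq\mu I$ with $\mu=\beta/3$.

Let $x_*=(I-M)^{-1}b$, $w_\circ=Cx_*$ and $w_*=-B^{-1}c$. As in Eq.~(\ref{eq:trunc}), we have $x_*=G_m(b+C^\top w_\circ)+R^mx_*$. Multiplying by $C$ gives $B(w_\circ-w_*)=CR^mx_*$. For any $w$, the vector $x=G_m(b+C^\top w)$ therefore satisfies
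\[
\|x-x_*\|\leqslant2\|w-w_*\|+4^{-m}(1+2/\mu)\|x_*\| .
\]
Moreover, $\|w_*\|\leqslant2\|b\|/\mu\leqslant2\|x_*\|/\mu$. It is thus enough to take $m=\Ot(1)$ and to approximate $w_*$ to relative accuracy $\eta\mu/8$.

\medskip\noindent\textbf{Sampling.} Let $X$ be the matrix obtained by stacking $A$ on top of $C$, and let $D=\Diag(I_n,-I_r)$. Then $R=X^\top DX$, $\|X\|^2\leqslant9/4$, and $F=\|X\|_F^2\leqslant\rho+\frac54r=\Ot(\rho)$. Let $\Pi_j$ and $\Pi_j'$ be independent matrices of the form of Eq.~(\ref{eq:pi}), with $s=\lceil20F\rceil$. They sample respectively the columns and the rows of $X$, proportionally to their squared norms. We define
\[
\hB w=w-\sum_{j<m}C\,\Pi_jv_j,\qquad v_0=C^\top w,\quad v_{j+1}=X^\top\Pi_j'DX\,\Pi_jv_j .
\]
We apply Eq.~(\ref{eq:var}) first to $\Pi'_j$ and then to $\Pi_j$. Given $v_j$, the vector $v_{j+1}$ has mean $Rv_j$, and variance at most
\[
\tfrac1{20}\big(\tfrac94+\tfrac1{20}\big)\|v_j\|^2+\tfrac94\cdot\tfrac1{20}\|v_j\|^2\leqslant\tfrac14\|v_j\|^2 .
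\]
So $\E\|v_j\|^2\leqslant\frac54\,2^{-j}\|w\|^2$. Eq.~(\ref{eq:var}) also applies to $C$, which is a submatrix of $X$ with the same columns indices. This gives $\E\hB=B$ and $\E\|C\Pi_jv_j\|^2\leqslant\frac{13}{10}\E\|v_j\|^2$. By Minkowski's inequality, we may take $L=8$.

\medskip\noindent\textbf{Costs.} A product with $B$ costs $T(B)=\Ot(N)$. A product with $\hB$ only reads $O(m)$ blocks of $X$, of size at most $s\times s$ or $r\times s$, so it costs $\Ot(\rho^2)$. If this exceeds $T(B)$, we use $\hB=B$ instead. In both cases, Lemma~\ref{lem:vr}(b) and Markov's inequality solve the system with high probability in time
\[
\Ot\big(N+N^{3/4}(\rho^2)^{1/4}/\sqrt\beta\big).
\]
Together with Fact~\ref{fact:si}, this proves Theorem~\ref{th:top}.

\end{document}
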